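# Description Length Determines the Minimax Risk under Heavy Tails: Convex Models, Robust Fitting, and Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust versions of the minimum description length (MDL) principle usually encode the residuals with a chosen heavy-tailed law. This paper determines the best accuracy that any robust method can reach, and gives a code that reaches it. For every convex regression model with a fixed design, the minimax risk in truncated squared loss equals, up to constants, one code length computed from the clipped differences of the model. The answer does not depend on the weight of the tail. Known Student errors with any fixed number of degrees of freedom are as difficult as unknown, heterogeneous errors with no moments, and both are no more difficult than Gaussian errors under squared loss. No condition on the design or bound on the signal is needed. Laplace errors, in contrast, can be strictly easier. The criterion also selects among models, which yields guarantees for robust sparse linear and additive regression.

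**Index Terms:** convex constraints, heavy-tailed errors, metric entropy, minimax risk, outliers

## 1. Introduction

The MDL principle [1, 2] compares models by the lengths of the codes they give for the data. Wei, Wong and Lee [3] derived MDL criteria for high-dimensional linear and additive models, and allowed for outliers by encoding the residuals with a Laplace law. Their consistency theorem covers Gaussian errors only. The question behind their robust criteria remains open: for a given model and design, what accuracy is possible under heavy tails, and which code attains it? This paper answers it for all convex models.

The problem can be stated as follows. One observes
$$y=\mu+\varepsilon,\qquad \mu\in K\subset\mathbb R^n, \tag{1}$$
where the errors $\varepsilon_i$ are independent. In linear regression $K$ is the column space of the design matrix. In nonparametric or additive regression it consists of the values, at the design points, of a class of functions. Constraints on smoothness, shape or an $\ell_1$ norm all give convex sets.

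Squared loss is unsuitable in this generality. If $K$ is a coordinate axis and the errors are Cauchy, its minimax risk is infinite. Let $\phi(t)=\max\{-1,\min(1,t)\}$ act coordinatewise, and use the loss $\Phi(\hat\mu-\mu)$, where
$$\Phi(v)=\|\phi(v)\|^2=\sum_{i=1}^n\min(v_i^2,1).$$
A loss of at most $k$ means that, apart from at most $k$ observations, the total squared error is at most $k$. The function $\sqrt\Phi$ satisfies the triangle inequality. For Student errors, $\Phi$ is equivalent to the sum of the squared Hellinger distances over the observations.

For Gaussian errors and squared loss, Neykov [4], following Le Cam and Birgé, characterized the minimax risk of every convex set by its local entropy. Less is known for heavy tails. The $\rho$-estimators of Baraud, Birgé and Sart [5] handle linear models with arbitrary designs in Hellinger loss, up to a logarithmic factor. These authors note that local entropy can be infinite even for a location family, and that they know of no notion of dimension that characterizes the minimax risk [5, Sections 1.3.3 and 1.5]. Madrid Padilla and Chatterjee [6] give an upper bound for constrained quantile regression, through a Rademacher width that is evaluated model by model. D'Orsi, Novikov and Steurer [7] obtain optimal linear regression rates without moments, for well-spread designs. Local entropy results for finite-variance noise with repeated observations appear in [8]; see also [9].

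The present paper supplies the dimension sought in [5] for all convex models with Student errors. It also shows that the same dimension governs the worst case over error laws with arbitrary tails.

Section 2 defines the dimension and Section 3 the criterion. The main theorems are in Section 4, followed by applications and examples. The proofs of the theorems are in the appendix.

## 2. A Brief Description of Clipped Code Length

A two-part code names a fit and then encodes its residuals. For an unbounded model, naming the fit to a given precision can take arbitrarily many nats. The code below names only a *correction*: the clipped difference between two fits.

For $L\subset\mathbb R^n$, an $(m,\eta)$-*packing* is a subset of
$$\{\phi(v):v\in L,\ \Phi(v)\le m\}$$
whose pairwise squared distances exceed $\eta m$. Let $H_L(m,\eta)$ be the logarithm of the largest size of such a packing, or zero if the set is empty. A largest packing approximates every point of the set within squared distance $\eta m$. So $H_L(m,\eta)$ nats suffice to name a correction of size $m$ with relative precision $\eta$.

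The *clipped code length* of a model $K$ is
$$D_\eta(K)=\inf\{d\ge1:\ H_{K-K}(m,\eta)\le\eta m\ \text{ for all } m\ge d\}. \tag{2}$$
It is always finite, since $H_L(m,\eta)=0$ when $\eta m\ge4n$. Differences are taken first and clipped afterwards. This distinguishes (2) from the local entropy of $K$ in the metric $\sqrt\Phi$.

## 3. Robust Fitting for a List of Models

Let $K_1,K_2,\ldots$ be nonempty models with code lengths $\ell_j$ satisfying $\sum_je^{-\ell_j}\le1$. Choose budgets $\lambda_j\ge1/\eta$ such that, for all $j$ and $l$,
$$H_{K_j-K_l}(m,\eta)\le\eta m\quad\text{whenever } m\ge\lambda_j+\lambda_l. \tag{3}$$
For a candidate $a\in K_j$ the proposed criterion is
$$\mathrm{MDL}(j,a)=\ell_j+\lambda_j+G(a)^2, \tag{4}$$
where $G(a)$, defined next, measures how far the residuals can still be compressed.

### 3.1 Derivation of the Criterion

For each pair $(j,l)$ and each $m=2^r(\lambda_j+\lambda_l)$, $r=0,1,\ldots$, put a largest $(m,\eta)$-packing for $K_j-K_l$ into a codebook. Give each of its words $q$ the length
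$$\mathrm{CL}(q)=\ell_j+\ell_l+2\eta m.$$
A repeated word keeps its smallest length. By (3), $\sum_qe^{-\mathrm{CL}(q)}\le\sum_{r\ge0}e^{-2^{r+1}}\le1$.

Regressing the clipped residuals $\phi(y-a)$ on $q$ shortens their Gaussian code by $\langle q,\phi(y-a)\rangle^2/(2\|q\|^2)$ nats, while naming $q$ costs $\mathrm{CL}(q)$. Accordingly, define
$$G(a)=\max\left[0,\ \sup_{q\ne0}\left\{\frac{\langle q,\phi(y-a)\rangle}{\|q\|}-\sqrt{2\,\mathrm{CL}(q)}\right\}\right].$$
Thus $G(a)=0$ exactly when no word saves more than it costs. Clipped residuals go back to Huber [10]. The search for a simple fit whose residuals pass a family of tests follows Davies and Kovac [11].

### 3.2 Minimization of (4)

The estimate $\hat\mu$ is any candidate whose criterion is within one of the infimum. Since $G$ is Lipschitz in $y-a$, it can be chosen measurably from countable dense subsets of the models. No efficient algorithm is claimed.

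## 4. Theoretical Properties

The only condition on the errors fixes their center and the unit of measurement.

**Condition 1.** The $\varepsilon_i$ are independent and, for some $\alpha\in(0,1/4]$,
$$E\phi(\varepsilon_i)=0,\qquad t\,E\phi(\varepsilon_i+t)\ge\alpha t^2\quad\text{for }|t|\le1.$$

The derivative of $E\phi(\varepsilon_i+t)$ is $P(|\varepsilon_i+t|<1)$ almost everywhere. Hence the condition holds for all symmetric errors with $P(|\varepsilon_i|\le1)\ge2\alpha$. It also holds for asymmetric errors with $E\phi(\varepsilon_i)=0$ and $P(|\varepsilon_i|\le1/2)\ge2\alpha$. The laws may differ across observations and need no density or moments. Standard Gaussian, Laplace and Student $t_\nu$ errors with $\nu\ge1$ satisfy it with $\alpha=1/4$.

Three minimax risks over $\mu\in K$ will be compared:

- $R_\nu(K)$, for the loss $\Phi$ and i.i.d. $t_\nu$ errors;
- $R^*_\alpha(K)$, for the loss $\Phi$ and the worst case over all errors satisfying Condition 1;
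- $R_G(K)$, for squared Euclidean loss and i.i.d. standard Gaussian errors.

**Theorem 1.** *Let $\nu\ge1$, $0<\alpha\le1/4$ and $0<\eta\le(\alpha/36)^2$. There is a constant $C$, depending only on $(\nu,\alpha,\eta)$, such that for every $n$ and every nonempty convex $K\subset\mathbb R^n$,*
$$C^{-1}D_\eta(K)\ \le\ 1+R_\nu(K)\ \le\ 1+R^*_\alpha(K)\ \le\ C\,D_\eta(K).$$
*Moreover, $D_\eta(K)\le C\{1+R_G(K)\}$.*

So, up to constants, each Student law is least favorable for all convex models at once. Also, every Gaussian minimax upper bound for a convex model holds, in the loss $\Phi$, under arbitrary tails.

The next theorem shows that criterion (4) attains these risks without knowing the correct model.

**Theorem 2.** *Assume Condition 1, $\eta\le(\alpha/36)^2$ and (3). Let $y=\mu+\varepsilon+o$, where $\mu\in\mathbb R^n$ is arbitrary and $o$ has at most $n_o$ nonzero entries, which may depend on $\varepsilon$. For every $\tau>0$, with probability at least $1-2e^{-\tau}$,*
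$$\Phi(\hat\mu-\mu)\le\frac{C}{\alpha^2}\,\inf_j\Big\{\inf_{a\in K_j}\Phi(\mu-a)+\lambda_j+\ell_j+n_o+\tau\Big\},$$
*where $C$ is absolute. If the models are convex, then (3) holds whenever*
$$\lambda_j\ge C_\nu\,\eta^{-4}\{1+R_\nu(K_j)\}\quad\text{for all }j.$$
*The same is true with $R_G$ in place of $R_\nu$ and an absolute constant.*

The main work is to bound $D_\eta(K)$ by $R_\nu(K)$. Fano's inequality does not suffice, because vectors with small clipped norm can have huge coordinates that reveal their identity. The proof first shows that small risk limits the information lost when the noise is doubled. It then shows that this property survives the deletion of coordinates. Finally, it locates the huge coordinates cheaply by averaging independent points of the model.

## 5. High-Dimensional Linear Regression and Additive Models

The robust criterion of [3] is $n\log(\mathrm{SAE}/n)+\frac{|S|}2\log n+|S|\log p$, where SAE is the minimized sum of absolute errors. Identifiability alone does not make it consistent. Let the design consist of the constant vector and the $n$ coordinate vectors, with $\mu=(1,\ldots,1)$ and $t_3$ errors. Adding the coordinate of the largest residual lowers the first term by order $n^{1/3}$ and costs only $O(\log n)$. The true model is therefore rejected with probability tending to one.

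Now let the covariates $x_{ij}$ be arbitrary, and let $\mathcal F$ be a convex class of univariate functions. For $S\subset\{1,\ldots,p\}$ put
$$K_S=\Big\{\Big(c+\sum_{j\in S}f_j(x_{ij})\Big)_{i\le n}:c\in\mathbb R,\ f_j\in\mathcal F\Big\},\qquad \ell_S=1+|S|\log\frac{e^2p}{|S|},$$
with $\ell_\emptyset=1$. Suppose that $\mu\in K_{S_0}$ with $|S_0|=s$, and take $\eta=(\alpha/36)^2$. Theorem 2 gives
$$E\,\Phi(\hat\mu-\mu)\le C_{\alpha,\nu}\{1+R_\nu(K_{S_0})+s\log(ep/s)+n_o\}.$$
Here $R_\nu(K_{S_0})$ is the minimax risk of an oracle that knows the active variables and faces known Student errors. The class $\mathcal F$ may be a Sobolev ball, a bounded variation ball or a shape-constrained class.

If $\mathcal F$ is a linear space of dimension $d$, then $R_G(K_S)\le1+|S|d$, so one may take $\lambda_S=C_\alpha(1+|S|d)$. This covers linear regression, where $d=1$, and the spline models of [3]. For selection, let $\hat S$ be a smallest set for which some $a\in K_{\hat S}$ has $G(a)\le\sqrt{2\tau}$.

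**Corollary 1.** *In this setting, assume (1) and Condition 1. Suppose that every $S\ne S_0$ with $|S|\le s$ satisfies*
$$\inf_{a\in K_S}\Phi(\mu-a)>C'_\alpha\{1+sd+s\log(ep/s)+\tau\},$$
*where $C'_\alpha$ is a sufficiently large constant. Then $P(\hat S=S_0)\ge1-2e^{-\tau}$.*

Take $s$ fixed, $d=1$, $p=O(n^\gamma)$ and $\tau=\log n$. It then suffices that the left side, divided by $\log n$, tends to infinity uniformly in $S$. This is the identifiability requirement of [3] with $\Phi$ in place of the squared norm, and Gaussian errors are no longer needed.

## 6. Examples

### 6.1 Laplace Errors Are Not Least Favorable

**Proposition 1.** *There are convex sets for which the minimax $\Phi$-risk under Laplace errors is $o(R_\nu(K))$ for every fixed $\nu\ge1$, while $R_\nu(K)\to\infty$.*

*Proof.* For a large integer $w$, let $m=\lceil w\sqrt{\log w}\,\rceil$ and $N=\lceil e^m\rceil$. Let $u$ consist of $m$ ones followed by $w/1,w/2,\ldots,w/w$, and set
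$$K=\Big\{(z_1u,\ldots,z_Nu):z_j\ge0,\ \sum_jz_j\le1\Big\}.$$
The set $\phi(K-K)$ contains $N$ orthogonal vectors of squared norm $m+w\le2m$. Hence $D_\eta(K)\ge2m$, and Theorem 1 gives $R_\nu(K)\ge c_\nu m$ for large $w$.

Let $W=\sum_{i\le w}w/i\ge w\log w$ and $\gamma=10m/W$. Let $T_j$ be the sum of the last $w$ responses in block $j$, divided by $W$. Standard Laplace errors have $Ee^{\varepsilon_i/2}=4/3$, so $P(|T_j-z_j|>\gamma)\le2e^{-4m}$.

Put $\hat z_j=\max(T_j-\gamma,0)$. Outside an event of probability $2Ne^{-4m}$, all $j$ satisfy $0\le z_j-\hat z_j\le\min(z_j,2\gamma)$. Since $\Phi(zu)\le mz^2+2wz$ for $z\ge0$, the loss is then at most $2\gamma m+2w=O(m/\sqrt{\log w})$. The loss never exceeds $2mN$, so the exceptional event contributes $o(1)$. ∎

### 6.2 The Roles of Convexity and of the Gaussian Bound

Convexity cannot be dropped from Theorem 1. For $K=\{0,M\}^n$, the risk $R_\nu(K)$ tends to zero as $M\to\infty$. But errors equal to $0,M,-M$ with probabilities $\frac12,\frac14,\frac14$ satisfy Condition 1 and force a risk of order $n$.

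The Gaussian bound is sharp for every subspace. Let $P$ be the projection onto a subspace $K$ of dimension $d$. Under Gaussian errors and increasingly flat Gaussian priors, the posterior of $\mu_i$ is normal with variance tending to $P_{ii}\le1$. The Bayes $\Phi$-risk is therefore at least $c\sum_iP_{ii}=cd$ in the limit. By Theorem 1, $1+R_\nu(K)$ has exact order $1+d$ for every design.

## 7. Concluding Remarks

For convex models, the difficulty of regression under heavy tails is measured by one code length. It is the same for every Student law and for the worst error law allowed by Condition 1, and a description length criterion attains it.

The results have limits. The constants are not optimized, the criterion takes $\alpha$ and the unit of measurement as inputs, and its codebook is exponentially large. Asymmetric errors are centered in Huber's sense rather than at the median. It also remains to locate the boundary, between the Laplace and Student tails, at which an error law becomes least favorable.

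## References

[1] J. Rissanen, *Stochastic Complexity in Statistical Inquiry*, World Scientific, 1989.

[2] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[3] Z. Wei, R. K. W. Wong, and T. C. M. Lee, "Extending the use of MDL for high-dimensional problems: Variable selection, robust fitting, and additive modeling," *Proc. ICASSP*, 2022.

[4] M. Neykov, "On the minimax rate of the Gaussian sequence model under bounded convex constraints," arXiv:2201.07329.

[5] Y. Baraud, L. Birgé, and M. Sart, "A new method for estimation and model selection: ρ-estimation," *Invent. Math.*, vol. 207, 2017.

[6] O. H. Madrid Padilla and S. Chatterjee, "Risk bounds for quantile trend filtering," *Biometrika*, vol. 109, 2022.

[7] T. d'Orsi, G. Novikov, and D. Steurer, "Consistent regression when oblivious outliers overwhelm," *Proc. ICML*, 2021.

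[8] T. Peng, A. Prasadan, and M. Neykov, "Robust mean estimation under star-shaped constraints with heavy-tailed noise," arXiv:2604.05063.

[9] Y. Li and M. Neykov, "Minimaxity in robust nonparametric regression: From heavy-tailed to sub-Gaussian assumptions," arXiv:2611.17744.

[10] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[11] P. L. Davies and A. Kovac, "Local extremes, runs, strings and multiresolution," *Ann. Statist.*, vol. 29, 2001.

[12] C. Halgreen, "Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions," *Z. Wahrsch. Verw. Gebiete*, vol. 47, 1979.

[13] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] L. Caffarelli and L. Silvestre, "An extension problem related to the fractional Laplacian," *Comm. Partial Differential Equations*, vol. 32, 2007.

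[15] I. Kontoyiannis and M. Madiman, "Sumset and inverse sumset inequalities for differential entropy and mutual information," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[16] S. Mendelson and R. Vershynin, "Entropy and the combinatorial dimension," *Invent. Math.*, vol. 152, 2003.

## A. Technical Details

Two cases are treated together.

- In the *Student case*, $e$ has i.i.d. $t_\nu$ coordinates, $Z$ has i.i.d. standard Cauchy coordinates, and $R=R_\nu$.
- In the *Gaussian case*, $e$ and $Z$ are standard Gaussian, and $R=R_G$.

An *input* is a random vector with finitely many values. Noises are independent of inputs and of each other, and a primed noise is an independent copy. Mutual information is written $I$. In Section A.1, constants $c,C$ depend only on $\nu$ unless stated otherwise.

### A.1 Lemmas

One noise is a *degradation* of another if it is obtained, in law, by adding an independent noise.

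**Lemma 1.** *For $t\ge s>0$, $te$ is a degradation of $se$, and $tZ$ is a degradation of $sZ$. Also, $2Z$ is a degradation of $Z+Z'$. For some constant $a_0\ge1$, $a_0Z$ is a degradation of $2e-2e'$.*

*Proof.* The claims about Gaussian and Cauchy laws follow from stability. The first claim for Student laws is their self-decomposability [12].

For the last claim, put $\beta=(\nu-1)/2$. The standard integral for the modified Bessel function gives the characteristic function of $t_\nu/\sqrt\nu$ as $e^{-|u|}g(|u|)$, where
$$g(u)=\frac1{\Gamma(\nu)}\int_0^\infty e^{-z}z^\beta(z+2u)^\beta\,dz.$$
The function $g$ is nondecreasing. If $\beta\le1$ it is concave. If $\beta>1$, then $g''/g$ is continuous on $[0,\infty)$ and tends to zero. In both cases $g''\le b^2g$ for some $b>0$.

Then $F(u)=e^{-bu}/g(u)$ decreases from one to zero, and
$$F''/F=(b+g'/g)^2+(g'/g)^2-g''/g\ge0.$$
By Pólya's criterion, $F(|u|)$ is a characteristic function. Hence a multiple of the Cauchy law is a degradation of $t_\nu$. Apply this to $2e$ and to $-2e'$. ∎

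**Lemma 2.** *If $w$ is an input in a convex set $K$ and $1\le s\le t$, then*
$$I(w;w+se)-I(w;w+te)\le C\,R(K)\log(t/s).$$

*Proof.* For $u\ge1$, the set $K/u$ lies in a translate of $K$. So the Bayes risk for estimating $w/u$ from $w/u+e$ is at most $R(K)$.

In the Gaussian case, the identity of [13] reads
$$-\frac{d}{ds}I(w;w+se)=s^{-3}E\|w-E(w\mid w+se)\|^2.$$
The right side is at most $R(K)/s$, and integration gives the claim.

In the Student case, give each coordinate its own scale. Let $Y_i=w_i+s_ie_i$ and $J(s_1,\ldots,s_n)=I(w;Y)$. Write $p_w$ for the density of $Y$ given $w$, and $p=Ep_w$. The density of $se_i$ is proportional to $s^\nu(s^2+y^2/\nu)^{-(\nu+1)/2}$, which is the Poisson kernel of [14]. Direct differentiation shows that $p_w$, and hence $p$, is annihilated by
$$\mathcal L_i=\partial_{s_i}^2+\frac{1-\nu}{s_i}\partial_{s_i}+\nu\,\partial_{y_i}^2.$$
With $\nabla_i=(\partial_{s_i},\sqrt\nu\,\partial_{y_i})$, it follows that $\mathcal L_i(p\log p)=|\nabla_ip|^2/p$, and likewise for $p_w$.

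Apply this to $J=\int\{E(p_w\log p_w)-p\log p\}\,dy$. The input takes finitely many values, and the first two derivatives of $\log p_w$ and $\log p$ are bounded in $y$. So differentiation under the integral is valid, and the $\partial_{y_i}^2$ terms integrate to zero. Since $\nabla_i\log p=E(\nabla_i\log p_w\mid Y)$,
$$\Big(\partial_{s_i}^2+\frac{1-\nu}{s_i}\partial_{s_i}\Big)J=E\big|\nabla_i\log p_w-E(\nabla_i\log p_w\mid Y)\big|^2. \tag{5}$$

Now $\nabla_i\log p_w=s_i^{-1}\chi((Y_i-w_i)/s_i)$, where
$$\chi(z)=\big(z\psi(z)-1,\ -\sqrt\nu\,\psi(z)\big),\qquad\psi(z)=\frac{(\nu+1)z}{\nu+z^2}.$$
The map $\chi$ is bounded and Lipschitz. Therefore, for every estimator $\hat w_i(Y)$, the right side of (5) is at most $Cs_i^{-2}E\phi^2((w_i-\hat w_i)/s_i)$.

Set $s_i=u\ge s$ and all other scales equal to $s$. By Lemma 1 the other coordinates can be degraded to scale $u$. So (5) is at most $Cu^{-2}r_i(u)$, where $r_i(u)$ is the Bayes risk for $w_i/u$ given $w/u+e$. These risks satisfy $\sum_ir_i(u)\le R(K)$. Thus
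$$\partial_u(u^{1-\nu}\partial_uJ)\le Cu^{-1-\nu}r_i(u).$$
As $J$ is bounded and monotone in $u$, the quantity $u^{1-\nu}\partial_uJ$ tends to zero along some sequence $u\to\infty$. Integrating from $s$ and summing over $i$ gives
$$-\frac d{ds}J(s,\ldots,s)\le Cs^{\nu-1}\int_s^\infty u^{-1-\nu}R(K)\,du\le\frac{CR(K)}s.$$
One more integration proves the lemma. ∎

For the rest of this section, $K_1$ and $K_2$ are convex, $L=K_1-K_2$, and $k=1+R(K_1)+R(K_2)$. Put $s_0=4a_0$.

**Lemma 3.** *Let $x$ be an input in any coordinate projection of $L$. If $E\|x-x_*\|^2\le V$ for a fixed vector $x_*$, then*
$$I(x;x+s_0Z)\le Ck\log(2+V/k).$$

*Proof.* Replace $K_1,K_2$ by polytopes inside them that contain preimages of all values of $x$. This does not increase their risks. Let $L'$ be the projection of the difference of these polytopes.

Write $\mathcal C^e_s(A)=\sup I(w;w+se)$, the supremum over inputs in $A$, and define $\mathcal C^Z_s$ in the same way. These capacities are finite for bounded sets and satisfy $\mathcal C_s(\delta A)=\mathcal C_{s/\delta}(A)$.

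The following inequality is a form of the entropic Ruzsa triangle inequality (compare [15]). For independent inputs $u,w$,
$$I(u;u+2sZ)\le I(u;u+w+sZ)+I(w;w+sZ). \tag{6}$$
To prove it, let $Y=u+w+sZ$ and $Y'=w-sZ'$. By Lemma 1, the left side is at most $I(u;Y-Y')\le I(u;Y)+I(u,Y;Y')$. The last term is at most $I(w;Y')$, because $Y'$ is independent of $(u,Y)$ given $w$.

*Step 1: a capacity bound for $L'$.* Fix $\delta\in(0,1]$. For $j=1,2$, choose independent inputs $w_j$ in $\delta K_j$ that attain $\mathcal C^e_2(\delta K_j)$ within one. If $u_j$ is an input in $K_j$ independent of $w_j$, then $u_j+w_j\in(1+\delta)K_j$. The chain rule and Lemma 2 give
$$I(u_j;u_j+w_j+2e)\le\mathcal C^e_{2/(1+\delta)}(K_j)-\mathcal C^e_{2/\delta}(K_j)+1\le Ck\log(2/\delta).$$

Any input $u$ in $L'$ is the projection of some $u_1-u_2$. Pass $u_1$ and $u_2$ through these two channels independently, so that the joint information is at most the sum of the two bounds. Subtract the outputs, degrade by Lemma 1, and project. This yields
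$$I(u;u+w+a_0Z)\le Ck\log(2/\delta),$$
where $w\in\delta L'$ is independent of $u$. Now apply (6) at scale $a_0$, with $\delta=a_0/(2s)$. For $s\ge s_0$,
$$\mathcal C^Z_{2a_0}(L')\le\mathcal C^Z_{2s}(L')+Ck\log s. \tag{7}$$

*Step 2: from capacity to the given input.* Take a new input $w\in L'$, independent of $x$, that attains $\mathcal C^Z_{2s}(L')$ within one. Since $x+w\in2L'$, the chain rule, degradation and (6) give
$$\begin{aligned}
\mathcal C^Z_{2a_0}(L')&\ge I(x;x+s_0Z)+I(w;w+x+s_0Z)\\
&\ge I(x;x+s_0Z)+I(w;w+x+sZ)\\
&\ge I(x;x+s_0Z)+\mathcal C^Z_{2s}(L')-1-I(x;x+sZ).
\end{aligned}$$
A shift by $t$ changes a standard Cauchy or Gaussian law by at most $t^2/2$ in Kullback–Leibler divergence. Hence $I(x;x+sZ)\le V/(2s^2)$. Combine this with (7), and take $s=s_0\sqrt{1+V/k}$. ∎

The next two proofs use a scalar bound. Let $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Consider a channel with input $x$, output $O$ and conditional laws $P_x$, and let $x'$ be an independent copy of $x$. Since divergence dominates $\mathsf h^2$, the triangle inequality gives
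$$I(x;O)\ge\tfrac14E\,\mathsf h^2(P_x,P_{x'}). \tag{8}$$
For the scalar channel $O=x+s_0Z$, the total variation distance between $P_x$ and $P_{x'}$ is $P(|s_0Z|\le|x-x'|/2)$. Therefore $\mathsf h^2(P_x,P_{x'})\ge c\{\phi(x)-\phi(x')\}^2$.

**Lemma 4.** *For every set $A$ of coordinates and $0<t<1$, the set $\{\phi(v)_A:v\in L\}$ has a net of squared radius $t^2|A|$ and log-size at most $Ckt^{-3}$.*

*Proof.* A set $B$ of coordinates is *$t$-shattered* if there are levels $h_i$ with the following property. For each $B'\subset B$, some $v\in L$ has $\phi(v_i)\le h_i$ on $B'$ and $\phi(v_i)\ge h_i+t$ on $B\setminus B'$. Let $\mathrm{vc}(t)$ be the largest size of such a set. By [16, Theorem 1], which applies to any class bounded by one, the required net exists with log-size at most $C\,\mathrm{vc}(ct)\log(2/t)$.

Suppose that $B$ is $t$-shattered. Then $-1\le h_i\le1-t$, so the same inequalities hold for $v_i$ itself. Comparing support functions shows that the convex hull of these vectors $v_B$ contains the cube $\prod_{i\in B}[h_i,h_i+t]$. The cube therefore lies in the projection of $L$ on $B$.

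Let $x$ be uniform on the vertices of the cube. Its coordinates are independent, so (8) and Lemma 3 give
$$ct^2|B|\le I(x;x+s_0Z)\le Ck\log(2+t^2|B|/k).$$
Hence $\mathrm{vc}(t)\le Ck/t^2$, which proves the lemma. ∎

**Lemma 5.** *Let $x$ be an input in $L$ with $\Phi(x)\le m$. Let $A$ be a random set of coordinates, possibly dependent on $x$. Suppose that $M\ge1$ and*
$$E\,\#\{i\notin A:|x_i|>M\}\le\sigma,\qquad \kappa:=k\log(2+M^2m/k)\le\sigma.$$
*Then there are a random variable $O$ and a function $\hat u(A,O)$ with*
$$I(x;O\mid A)\le C\kappa,\qquad E\|\phi(x)_{A^c}-\hat u\|^2\le C\sigma.$$

*Proof.* Put $\theta=\kappa/(2\sigma)\le1/2$. Pass each coordinate outside $A$ independently through the following channel. If $|x_i|>M$, it is erased. Otherwise the output is $x_i+s_0Z_i$ with probability $\theta$, and an erasure with probability $1-\theta$. Let $O$ be the whole output and $B$ the set of unerased coordinates.

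Compare the conditional law of $B$ with independent sampling at rate $\theta$. This gives
$$I(x;B\mid A)\le\sigma\log\frac1{1-\theta}\le\kappa.$$
Given $(A,B)$, the vector $x_B$ is an input in a coordinate projection of $L$, and $\|x_B\|^2\le M^2m$. By Lemma 3, $I(x;O\mid A)\le C\kappa$.

Let $\tilde\phi(t)=\phi(t)1\{|t|\le M\}$. The scalar channel satisfies $\mathsf h^2(P_t,P_{t'})\ge c\theta\{\tilde\phi(t)-\tilde\phi(t')\}^2$. Indeed, the case $|t|,|t'|\le M$ follows from the remark after (8). If exactly one of $|t|,|t'|$ exceeds $M$, then $\mathsf h^2\ge\theta$. If both do, the right side is zero.

By the chain rule and (8),
$$I(x;O\mid A)\ge c\theta\,E\sum_{i\notin A}\mathrm{Var}\{\tilde\phi(x_i)\mid A,O_{<i}\}.$$
So the conditional means estimate $\tilde\phi(x)_{A^c}$ with mean squared error at most $C\kappa/\theta=2C\sigma$. Finally, $E\|\phi(x)_{A^c}-\tilde\phi(x)_{A^c}\|^2\le\sigma$. ∎

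**Lemma 6.** *There is a constant $C_0$ such that, for $0<\eta\le1$ and $m\ge C_0k/\eta^2$,*
$$H_L(m,\eta)\le Ck\{\eta^{-3}+\log(m/k)\}.$$
*In particular, $H_L(m,\eta)\le\eta m$ for all $m\ge C'k\eta^{-4}$, where $C'$ depends only on $\nu$.*

*Proof.* Constants $b\ge2$, $N\ge2$ and $C_0$ will be chosen in this order. Put $\zeta=\eta/b$ and $M=N/\zeta$. Assume that $H_L(m,\eta)>0$. Choose one preimage in $L$ for each point of a largest $(m,\eta)$-packing. Let $x$ be uniform on these preimages, and let $x^0$ be a fixed one.

*Step 1: a cheap set of coordinates.* Let $x^1=x,x^2,\ldots,x^N$ be independent copies of $x$, and let $t_1,\ldots,t_N$ be independent and uniform on $[0,1]$. By convexity,
$$\bar x=\frac1N\sum_{j=1}^N\{t_jx^j+(1-t_j)x^0\}\in L.$$
At most $(N+1)m$ coordinates exceed one in absolute value in some $x^j$, $0\le j\le N$. On the other coordinates $\bar x$ has squared norm at most $m$. Hence $\Phi(\bar x)\le2Nm$.

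Let $z$ be the point nearest to $\phi(\bar x)$ in a fixed largest $(2Nm,\zeta)$-packing. Then $\|z\|^2\le2Nm$ and $\|z-\phi(\bar x)\|^2\le2\zeta Nm$. Put $\pi_i=P(|x_i|>M)$, so that $\sum_i\pi_i\le m$, and define
$$A=\{i:|z_i|\ge1/2\}\cup\{i:\pi_i>\zeta/N\}\cup\{i:|x^0_i|>1\}.$$
Then $|A|\le10Nm/\zeta$. The $x^j$ are independent and enter $z$ symmetrically, so
$$I(x;A)\le\frac1N I(x^1,\ldots,x^N;z)\le\frac1NH_L(2Nm,\zeta). \tag{9}$$

*Step 2: the set contains most large coordinates.* Count the pairs $(j,i)$ with $1\le j\le N$, $i\notin A$ and $|x^j_i|>M$.

First consider the pairs with $|\bar x_i|<1$. When $|x^j_i|>M$ and $|x^0_i|\le1$, the coordinate $\bar x_i$ is affine in $t_j$, with slope at least $M/(2N)$ in absolute value. Given all other variables, $|\bar x_i|<1$ then has probability at most $4\zeta$. The expected number of these pairs is at most $4\zeta Nm$.

Next, if $|\bar x_i|\ge1$ and $i\notin A$, then $|\phi(\bar x_i)-z_i|>1/2$. There are at most $8\zeta Nm$ such coordinates. Coordinate $i$ contributes $n_i=\#\{j:|x^j_i|>M\}\le1+\binom{n_i}2$ pairs, and
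$$E\sum_{i:\pi_i\le\zeta/N}\binom{n_i}2\le\sum_{i:\pi_i\le\zeta/N}N^2\pi_i^2\le\zeta Nm.$$

The expected total is at most $13\zeta Nm$. By symmetry,
$$E\,\#\{i\notin A:|x_i|>M\}\le13\zeta m.$$

*Step 3: a description of $\phi(x)$.* On $A$, record the nearest point of the net of Lemma 4 with $t^2=\zeta^2/(10N)$. This has squared error at most $\zeta m$ and carries at most $CkN^{3/2}\zeta^{-3}$ nats.

Outside $A$, apply Lemma 5 with $\sigma=13\zeta m$. To check its hypothesis, put $u=m/k\ge C_0/\eta^2$. If $C_0$ is large in terms of $b$ and $N$, then
$$\kappa/k\le\log(2+N^2b^2u^2)\le\sqrt{C_0u}/b\le\zeta u.$$

The set $A$, the net point and $O$ together estimate $\phi(x)$ with mean squared error at most $C_1\zeta m$. Here $C_1$ does not depend on $b$, $N$ or $C_0$. Choose $b=\max(2,8C_1)$. By Markov's inequality, the squared error is at most $\eta m/4$ with probability at least $1/2$. On this event the nearest packing point is $\phi(x)$. Fano's inequality and (9) now give
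$$H_L(m,\eta)\le\frac2NH_L(2Nm,\eta/b)+C_2k\{\eta^{-3}+\log(m/k)\}, \tag{10}$$
where $C_2$ depends on $\nu$, $b$ and $N$.

*Step 4: iteration.* Choose $N=\lceil4b^3\rceil$. The pair $(2Nm,\eta/b)$ again satisfies the hypothesis of the lemma, so (10) can be iterated. After $j$ iterations the squared separation is $(2N/b)^j\eta m$. It eventually exceeds $4n$, and then the entropy term vanishes. Therefore
$$H_L(m,\eta)\le C_2k\sum_{j\ge0}\Big(\frac2N\Big)^j\big\{b^{3j}\eta^{-3}+\log(m/k)+j\log(2N)\big\}.$$
Since $2b^3/N\le1/2$, the first claim follows. The second follows from the first and $\log u\le\sqrt u$. ∎

### A.2 Proof of Theorem 2

The statements about budgets follow from Lemma 6, applied to each $K_j-K_l$. It remains to prove the risk bound.

Use Hoeffding's inequality, Condition 1 and a union bound weighted by $e^{-\mathrm{CL}(q)}$, as in [2]. With probability at least $1-2e^{-\tau}$, every nonzero word $q$ satisfies
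$$\frac{\langle q,\phi(\varepsilon)\rangle}{\|q\|}\le\sqrt{2\mathrm{CL}(q)}+\sqrt{2\tau},\qquad
\frac{\langle q,\phi(\varepsilon+q)\rangle}{\|q\|}\ge\alpha\|q\|-\sqrt{2\mathrm{CL}(q)}-\sqrt{2\tau}. \tag{11}$$
Work on this event. Fix $a\in K_j$, and put
$$\Delta=\Phi(\mu+o-a)^{1/2}\le\Phi(\mu-a)^{1/2}+\sqrt{n_o}.$$
All vectors $u,v$ satisfy $\|\phi(u+v)-\phi(u)\|\le2\Phi(v)^{1/2}$. Hence
$$G(a)\le2\Delta+\sqrt{2\tau}. \tag{12}$$

Now take any $a'\in K_l$, and put $v=a-a'$ and $\rho=\Phi(v)^{1/2}$. The claim is that
$$\frac{\alpha\rho}4\le G(a')+2\Delta+\sqrt{2\tau}+3(\lambda_j+\ell_j+\lambda_l+\ell_l)^{1/2}. \tag{13}$$

**Case 1:** $\rho^2<\lambda_j+\lambda_l$. Then (13) is immediate.

**Case 2:** $\rho^2\ge\lambda_j+\lambda_l$. The codebook has a level $m\in[\rho^2,2\rho^2]$ for the pair $(j,l)$. So it contains a word $q$ with
$$\|q-\phi(v)\|\le\sqrt{2\eta}\,\rho,\qquad\|q\|\ge\rho/2,\qquad \mathrm{CL}(q)\le\ell_j+\ell_l+4\eta\rho^2.$$
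For every $i$,
$$q_i\{\phi(\varepsilon_i+v_i)-\phi(\varepsilon_i+q_i)\}\ge-2|q_i|\,|\phi(v_i)-q_i|.$$
If $|v_i|\le1$, this holds because $\phi$ is Lipschitz. If $|v_i|>1$ and $q_iv_i\ge0$, the left side is nonnegative, because $\phi$ is monotone and $|q_i|\le1$. If $|v_i|>1$ and $q_iv_i<0$, it holds because $|\phi(v_i)-q_i|\ge1$.

Since $y-a'=\varepsilon+v+(\mu+o-a)$, the Cauchy–Schwarz inequality and (11) give
$$\begin{aligned}
G(a')&\ge\alpha\|q\|-2\|q-\phi(v)\|-2\Delta-2\sqrt{2\mathrm{CL}(q)}-\sqrt{2\tau}\\
&\ge\big(\alpha/2-6\sqrt{2\eta}\big)\rho-2\Delta-3\sqrt{\ell_j+\ell_l}-\sqrt{2\tau}.
\end{aligned}$$
As $6\sqrt{2\eta}\le\alpha/4$, this proves (13).

Finally, let $(l,\hat\mu)$ be the selected pair. By (4) and (12),
$$\ell_l+\lambda_l+G(\hat\mu)^2\le\ell_j+\lambda_j+(2\Delta+\sqrt{2\tau})^2+1.$$
Substituting this in (13) with $a'=\hat\mu$ gives
$$\Phi(a-\hat\mu)\le C\alpha^{-2}(\Delta^2+\lambda_j+\ell_j+\tau).$$
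The triangle inequality for $\sqrt\Phi$ and the infimum over $(j,a)$ complete the proof. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Apply Lemma 6 with $K_1=K_2=K$. The Student case gives $D_\eta(K)\le C\{1+R_\nu(K)\}$, and the Gaussian case gives $D_\eta(K)\le C\{1+R_G(K)\}$. Student errors satisfy Condition 1, so $R_\nu(K)\le R^*_\alpha(K)$.

For the remaining inequality, use Theorem 2 with the single model $K$, $\ell_1=0$, $\lambda_1=D_\eta(K)+1/\eta$ and $n_o=0$. Requirement (3) holds by (2). The estimator does not depend on $\tau$, so integrating the tail bound gives $1+R^*_\alpha(K)\le CD_\eta(K)$. This proves Theorem 1.

For the corollary, work on the event (11) and take $a=\mu$, so that $\Delta=0$. By (12), $G(\mu)\le\sqrt{2\tau}$, and hence $|\hat S|\le s$. Both $\lambda_S$ and $\ell_S$ increase with $|S|$. Applying (13) to an accepted fit in $K_{\hat S}$ therefore gives
$$\inf_{a'\in K_{\hat S}}\Phi(\mu-a')\le C'_\alpha\{1+sd+s\log(ep/s)+\tau\}.$$
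By hypothesis, this forces $\hat S=S_0$. ∎
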